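# A Short Proof of the Convergence Theorem for Hit-and-Run Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi$ be a probability distribution on an open set $S\subset\mathbf R^d$, with a Borel density that is strictly positive on $S$ and integrable along every line. Consider the Hit-and-Run chain with target $\pi$ and direction distribution $\nu$. Suppose that the support of $\nu$ spans $\mathbf R^d$ and that the chain can pass between any two connected components of $S$. We give a short, self-contained proof that $\pi$ is the only stationary distribution and that the chain converges to it in total variation from every initial distribution. This contains the main theorem of Bélisle, Romeijn and Smith.

The kernel is an average of orthogonal projections, so its powers converge in $L^2(\pi)$ to a fixed function. A fixed function has a version that is constant along lines in a spanning set of directions, and this forces it to be constant. The proof uses no irreducibility, aperiodicity, minorization or coupling argument, and no limit theorem for Markov chains. Harris recurrence follows as a consequence.

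*Key words and phrases.* Hit-and-Run, Markov chain Monte Carlo, orthogonal projections, total variation.

## 1. Introduction

Fix a nonempty open set $S\subset\mathbf R^d$ and a probability measure $\pi$ on $S$ with Borel density $f$, extended by zero outside $S$. Write $\partial D$ for the set of unit vectors. We assume throughout that

$$
f(x)>0\quad\text{and}\quad Z_\theta(x):=\int_{\mathbf R}f(x+\lambda\theta)\,d\lambda<\infty\qquad \forall x\in S,\ \forall\theta\in\partial D. \tag{1}
$$

Since $S$ is open, $Z_\theta(x)>0$. Given a probability measure $\nu$ on $\partial D$, the $(\nu,\pi)$-Hit-and-Run algorithm runs as follows.

**Step 0.** Draw $X_0$ from an initial distribution $\mu$ on $S$, and put $k=1$.

**Step 1.** Draw $\Theta_k$ from $\nu$, independently of the past.

**Step 2.** Draw $\lambda_k$ from the density $\lambda\mapsto f(X_{k-1}+\lambda\Theta_k)/Z_{\Theta_k}(X_{k-1})$.

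**Step 3.** Put $X_k=X_{k-1}+\lambda_k\Theta_k$, increase $k$ by one, and return to Step 1.

For uniform targets, convergence was proved by Smith [1984] with uniform directions, and by Berbee et al. [1987] with coordinate directions on a convex polyhedron. Bélisle, Romeijn and Smith [1990, Theorem 5] proved it whenever $\nu$ is full dimensional and the components of $S$ are $\nu$-communicating (Definitions 1 and 2 below). They take $S$ bounded and $f$ bounded, almost everywhere continuous and strictly positive, which implies (1). They obtain reversibility by approximating $\nu$ weakly, and irreducibility by propagating positive densities along chains of balls. They then establish aperiodicity and Harris recurrence, and apply a theorem of Orey [1971].

Later work shortens parts of this route. Bou-Rabee, Eberle and Oberdörster [2024] verify reversibility for every $\nu$ by a change of variables. Asmussen and Glynn [2011] give a short proof of Harris recurrence for irreducible chains with a stationary distribution and a transition density. Roberts and Rosenthal [2006] prove it for irreducible Metropolis-within-Gibbs chains that eventually move in every coordinate. Forré [2026] replaces the classical theory by a direct criterion: the law of $X_n$ must be asymptotically absolutely continuous with respect to $\pi$, and must asymptotically dominate $\pi$. An approach to Hit-and-Run through such results still has two substantial parts. One must show that the chain reaches all sets of positive measure, and one must prove the general theorem that turns this into convergence.

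The purpose of this paper is to remove both parts. They are replaced by Proposition 2, which identifies the fixed functions of the kernel by averaging over balls, and Proposition 3, which is a few lines of Hilbert space algebra. We never need to know where a transition density is positive.

Several ingredients are borrowed. The view of Gibbs updates as projections is found in Amit [1991] and Diaconis, Khare and Saloff-Coste [2010], and Rudolf and Ullrich [2013] use it for Hit-and-Run. Berti, Pratelli and Rigo [2008] relate ergodicity of the two-component Gibbs sampler to a trivial intersection of $\sigma$-fields. The proof of Proposition 2 is an elementary relative of the argument of Hopf [1939] in ergodic theory. The closest earlier proof is that of Tsvetkov, Hristov and Angelova-Slavova [2013] for Metropolis-Hastings chains. They use the classical convergence of powers of a self-adjoint contraction, followed by truncation, but assume an initial density and an almost everywhere positive $n$-step density. The absolute continuity argument in Proposition 4 is that of Bélisle, Romeijn and Smith, and the truncation that follows it also appears in Forré [2026]. We reprove all of this that we need. The contribution is the combination, in which Proposition 2 takes the place of any positivity of transition densities.

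Section 2 fixes notation. Section 3 proves the projection identities and time reversibility. Section 4 proves the limit theorem, and then derives Harris recurrence and the necessity of the two hypotheses. Section 5 contains closing remarks.

## 2. The kernel and the hypotheses

All functions on $S$ denoted by $g$ or $h$ are real, bounded and Borel. We write $\langle g,h\rangle=\int gh\,d\pi$ and $\|g\|^2=\langle g,g\rangle$. By (1), $\pi$ and Lebesgue measure have the same null sets in $S$, so "a.e." is unambiguous.

For $\theta\in\partial D$ and $x\in S$, define the line average

$$
E_\theta g(x)=\frac1{Z_\theta(x)}\int_{\mathbf R}g(x+\lambda\theta)f(x+\lambda\theta)\,d\lambda ,
$$

with integrand zero outside $S$. It is jointly Borel in $(x,\theta)$ by Fubini's theorem. It depends on $x$ only through the line $x+\mathbf R\theta$:

$$
E_\theta g(x+t\theta)=E_\theta g(x)\qquad\text{whenever }x,\ x+t\theta\in S. \tag{2}
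$$

The transition operator of the chain is

$$
Pg(x)=\int_{\partial D}E_\theta g(x)\,\nu(d\theta).
$$

We put $P^n(x,B)=P^n1_B(x)$. The law of $X_n$ is $\mu P^n$, and $\mathbf P_x$ refers to the chain started at $x$.

**Definition 1.** The measure $\nu$ is *full dimensional* if its support spans $\mathbf R^d$. Equivalently, $\nu(H\cap\partial D)<1$ for every proper linear subspace $H$.

**Definition 2.** The connected components of $S$ are *$\nu$-communicating* if, for any components $A$ and $B$, we have $P^n(x,B)>0$ for some $x\in A$ and some $n\ge1$.

Besides basic integration theory and the completeness of $L^2$, we use two textbook facts (Rudin [1987], Theorems 6.10 and 7.7). The first is the Lebesgue decomposition: a probability measure on $S$ is the sum of a measure with a density with respect to $\pi$ and a measure carried by a null set. The second is Lebesgue's differentiation theorem: the average of $h$ over the ball $B(x,r)$ tends to $h(x)$ as $r\to0$, for a.e. $x\in S$.

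## 3. Projections and time reversibility

The following identities express the fact that each $E_\theta$ is an orthogonal projection.

**Proposition 1.** *For all $g$ and $h$:*

*(a)* $\langle Pg,h\rangle=\langle g,Ph\rangle$;

*(b)* $\int\|g-E_\theta g\|^2\,\nu(d\theta)=\|g\|^2-\langle Pg,g\rangle$;

*(c)* $\|Pg\|^2\le\langle Pg,g\rangle\le\|g\|^2$.

**Proof.** On a line $L$ parallel to $\theta$ that meets $S$, the definition of $E_\theta$ gives

$$
\int_L(E_\theta g)\,h\,f=\frac{\int_Lgf\,\int_Lhf}{\int_Lf}=\int_L(E_\theta g)(E_\theta h)\,f .
$$

Integrating over these lines, and then exchanging $g$ and $h$, we get

$$
\langle E_\theta g,h\rangle=\langle E_\theta g,E_\theta h\rangle=\langle g,E_\theta h\rangle .
$$

In particular, $\|E_\theta g\|^2=\langle E_\theta g,g\rangle$ and $\|g-E_\theta g\|^2=\|g\|^2-\langle E_\theta g,g\rangle$. Integration in $\theta$ gives (a) and (b). The second inequality of (c) follows from (b). The first is Jensen's inequality, $\|Pg\|^2\le\int\|E_\theta g\|^2\,\nu(d\theta)=\langle Pg,g\rangle$. ∎

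Taking indicator functions in (a), and using $P1=1$, gives the first theorem.

**Theorem 1.** *Under (1), for every $\nu$, the kernel $P$ is time reversible with respect to $\pi$, and $\pi$ is stationary.* ∎

## 4. The limit theorem

In Propositions 2–4 we assume that $\nu$ is full dimensional and that the components of $S$ are $\nu$-communicating. The first proposition contains the geometric step.

**Proposition 2.** *If $Ph=h$ a.e., then $h$ is a.e. constant.*

**Proof.** By Proposition 1(b), the set $T=\{\theta:E_\theta h=h\text{ a.e.}\}$ has $\nu(T)=1$. For $x\in S$ put

$$
h^*(x)=\limsup_{r\to0}\ \frac1{\operatorname{vol}B(x,r)}\int_{B(x,r)}h(y)\,dy .
$$

Then $h^*=h$ a.e., by Lebesgue's differentiation theorem. Moreover, with no exceptional points,

$$
h^*(x+t\theta)=h^*(x)\qquad\text{whenever }\theta\in T\text{ and }x,\ x+t\theta\in S. \tag{3}
$$

Indeed, for small $r$ both $B(x,r)$ and its translate $B(x+t\theta,r)$ lie in $S$. In the averages over these balls we may replace $h$ by $E_\theta h$, and then the averages agree by (2).

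Since $\nu$ is full dimensional, $T$ contains a basis $\theta_1,\dots,\theta_d$. Given $x\in S$, choose $\delta>0$ with $B(x,d\delta)\subset S$. The points $x+t_1\theta_1+\dots+t_d\theta_d$ with all $|t_i|<\delta$ form a neighborhood of $x$. Each is reached from $x$ by $d$ moves of the kind in (3). So $h^*$ is locally constant, and hence constant on each component of $S$.

Almost surely all the directions $\Theta_k$ lie in $T$. Thus (3) also gives $h^*(X_n)=h^*(x)$, $\mathbf P_x$-almost surely, for every $x$ and $n$. If $A$ and $B$ are components and $P^n(x,B)>0$ for some $x\in A$, the values of $h^*$ on $A$ and $B$ must therefore agree. Hence $h^*$ is constant on $S$. ∎

**Proposition 3.** *For every $g$, $\ \|P^ng-\int g\,d\pi\|\to0$.*

**Proof.** Put $a_n=\langle P^ng,g\rangle$. By Proposition 1(a), $\langle P^mg,P^ng\rangle=a_{m+n}$. Proposition 1(c), applied to $P^ng$, gives

$$
0\le a_{2n+2}\le a_{2n+1}\le a_{2n}.
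$$

So $(a_n)$ converges, and

$$
\|P^mg-P^ng\|^2=a_{2m}-2a_{m+n}+a_{2n}\to0\qquad(m,n\to\infty).
$$

Thus $P^ng$ converges in $L^2(\pi)$ to some $h$, which we may take bounded since $|P^ng|\le\sup|g|$. By (c), $\|Ph-P^{n+1}g\|\le\|h-P^ng\|\to0$, so $Ph=h$ a.e. By Proposition 2, $h$ is a.e. constant. The constant is $\int g\,d\pi$, because $\langle P^ng,1\rangle=\langle g,1\rangle$ for all $n$. ∎

It remains to pass from bounded densities to arbitrary initial distributions.

**Proposition 4.** *For every initial distribution $\mu$ and every $\epsilon>0$, there are an integer $k$ and a bounded $g\ge0$ such that $\mu P^k\ge g\pi$ as measures and $\int g\,d\pi>1-\epsilon$.*

**Proof.** If $\Theta_1,\dots,\Theta_j$ span a proper subspace $H$, then almost surely some later direction lies outside $H$, since $\nu(H\cap\partial D)<1$. So the span almost surely grows to $\mathbf R^d$. Choose $k$ such that $\Theta_1,\dots,\Theta_k$ span $\mathbf R^d$ with probability greater than $1-\epsilon$.

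Conditionally on $X_0,\Theta_1,\dots,\Theta_k$, the vector $(\lambda_1,\dots,\lambda_k)$ has a density on $\mathbf R^k$, namely the product of the densities in Step 2. When the directions span, the map

$$
(\lambda_1,\dots,\lambda_k)\mapsto X_k=X_0+\lambda_1\Theta_1+\dots+\lambda_k\Theta_k
$$

is an affine surjection onto $\mathbf R^d$, so preimages of null sets are null. Hence $\mu P^k(N)<\epsilon$ for every null set $N$. The absolutely continuous part $u\pi$ of $\mu P^k$ therefore has mass greater than $1-\epsilon$. Take $g=\min(u,M)$ with $M$ large. ∎

**Theorem 2.** *Let $S\subset\mathbf R^d$ be open and let $\pi$ have a Borel density satisfying (1). Suppose that $\nu$ is full dimensional and that the components of $S$ are $\nu$-communicating. Then for every initial distribution $\mu$,*

$$
\lim_{n\to\infty}\ \sup_{B}\,|\mu P^n(B)-\pi(B)|=0 ,
$$

*where $B$ ranges over the Borel subsets of $S$. Moreover, $\pi$ is the unique stationary distribution.*

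**Proof.** Fix $\epsilon>0$, take $k$ and $g$ from Proposition 4, and put $c=\int g\,d\pi$. For every Borel set $B$,

$$
\mu P^{k+n}(B)\ \ge\ \langle g,P^n1_B\rangle\ =\ \langle P^ng,1_B\rangle\ \ge\ c\,\pi(B)-\|P^ng-c\|\ \ge\ \pi(B)-\epsilon-\|P^ng-c\| .
$$

Applying this also to $S\setminus B$ gives

$$
\sup_B|\mu P^{k+n}(B)-\pi(B)|\le\epsilon+\|P^ng-c\| .
$$

The last term tends to zero by Proposition 3, and $\epsilon$ is arbitrary. Finally, $\pi$ is stationary by Theorem 1, and any stationary $\mu$ satisfies $\mu=\mu P^n\to\pi$. ∎

This completes the proof of the main theorem. The remaining two theorems of Bélisle, Romeijn and Smith played no part in it, and they now follow quickly.

**Theorem 3.** *Under the hypotheses of Theorem 2, the chain is Harris recurrent: from every starting point, it almost surely visits any given Borel set $B\subset S$ of positive Lebesgue measure infinitely often.*

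**Proof.** Put $v(x)=\mathbf P_x[X_n\notin B\text{ for all }n\ge1]$ and $c=\int v\,d\pi$. The quantity

$$
P^mv(x)=\mathbf P_x[X_n\notin B\text{ for all }n>m]
$$

is nondecreasing in $m$, and it tends to $c$ by Theorem 2. So $v\le c$, and $c$ is the probability of finitely many visits to $B$ from any $x$. Since $v=P(1_{S\setminus B}\,v)$, stationarity gives $c=\int_{S\setminus B}v\,d\pi\le c\,(1-\pi(B))$. As $\pi(B)>0$, we get $c=0$. ∎

**Theorem 4.** *Under (1), $\pi$ is the unique stationary distribution if and only if $\nu$ is full dimensional and the components of $S$ are $\nu$-communicating.*

**Proof.** Sufficiency is part of Theorem 2. For necessity, we find a set $C$ with $0<\pi(C)<1$ and $P(x,C)=1$ for all $x\in C$.

If $\nu$ is not full dimensional, take $w\ne0$ orthogonal to its support, fix $x_0\in S$, and let $C=\{x\in S:w\cdot x<w\cdot x_0\}$.

If communication fails from a component $A$ to a component $B$, then $A\ne B$, since $P(x,A)>0$ on $A$. Let $C=\{x:P^n(x,B)=0\text{ for all }n\ge0\}$. This set contains $A$ and misses $B$. For $x\in C$ we have $\int P^n(y,B)\,P(x,dy)=0$ for all $n$, so $P(x,C)=1$.

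In either case $P1_C\ge1_C$. Both sides have integral $\pi(C)$, so they agree a.e. Then $\langle1_C,P1_G\rangle=\langle P1_C,1_G\rangle=\pi(C\cap G)$ for every Borel set $G$. Thus $\pi(\,\cdot\mid C)$ is a second stationary distribution. ∎

## 5. Conclusion

The proof explains the two hypotheses. Full dimensionality makes fixed functions locally constant and removes the singular part of the law. Communication equates the constants on different components. Boundedness of $S$ and $f$ serves only to make the line integrals in (1) finite, and continuity of $f$ is not used. Bélisle, Romeijn and Smith already remarked that boundedness could be dropped. Like theirs, our argument gives no rate of convergence.

The short proofs that assume a transition density, or an almost everywhere positive $n$-step density, do not cover Theorem 2. For example, take the uniform target and coordinate directions on the bounded connected set

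$$
S=\bigcup_{j\ge0}Q_j,\qquad Q_j=(2^{-j-2},2^{-j})^2\subset\mathbf R^2 .
$$

The first $n$ moves are all horizontal with positive probability, so no $P^n(x,\cdot)$ is absolutely continuous. A move from $Q_j$ can land in $Q_i$ only if $|i-j|\le1$, so $P^n(x,Q_{j+n+2})=0$ for $x\in Q_j$. Hence no iterate has an a.e. positive density component. Proposition 2 handles this example with no extra work, because it asks only for local constancy.
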